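\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\Endproof}{\hfill$\blacksquare$\par\medskip}

\title{Completeness of PAC-Bayes Derandomization for Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

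\begin{document}
\maketitle

\begin{abstract}
A flatness assumption can be turned into a guarantee for a deterministic predictor by applying a PAC-Bayes bound and then controlling the Jensen gap. We prove that this method is complete. Fix a bounded parameter set in $\R^m$ and a norm on Hessians that is compatible with a norm on gradients. If any algorithm learns all bounded losses that are flat in this norm from $n$ examples, then there are a prior and posteriors, chosen without seeing data, with divergence $O(n)$ and a small Jensen gap on every loss that is flatter by a factor $O(\ln m)$. This factor cannot be replaced by a constant. Consequently, every valid rate of the form $\sqrt{\text{capacity}\times\text{flatness}/n}$ is reproduced up to logarithms by a derandomized PAC-Bayes bound, and learnability of such a class implies uniform convergence, online learnability and private learnability. For a rotation-invariant norm $N$, flatness $\beta$ and a ball of radius $R$, we show that the optimal rate is $\sqrt{(m/n)\ln(1+\beta R^2/N(I))}$ up to constants, once $\beta R^2$ exceeds a logarithmic threshold. Thus only norms that control the trace give dimension-free bounds, and the Frobenius norms used in Jacobian--Hessian regularization cost a factor of order exactly $m^{1/4}$.
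\end{abstract}

\section{Introduction}

The curvature of the loss in parameter space has long been proposed as an explanation of generalization \citep{hochreiter1997,keskar2017}. It can be measured by the largest eigenvalue of the Hessian, by its trace, by its Frobenius norm, and in many other ways. The usual route from such a measure to a theorem has two steps. A PAC-Bayes inequality \citep{mcallester1999,catoni2007} bounds the risk of a randomly perturbed predictor, and flatness is then used to remove the perturbation.

\citet{lemire2026} isolate the cost of the second step. It is the generalization gap of the \emph{Jensen gap}, the difference between the loss at the posterior mean and the posterior average of the loss. They bound this cost through Jacobians and Hessians of the score map, propose the Frobenius norms of these matrices as a regularizer, and ask for sharper bounds. This raises a question about the method itself. Can flatness imply generalization in situations where no choice of prior and posterior is able to show it?

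We show that, up to logarithmic factors, it cannot. Our main result is a dichotomy. Either there is a family of posteriors with small divergence and small Jensen gap on all flat losses, or there are flat losses that no algorithm can learn. The parameter set need not be convex or symmetric, and the flatness measure need not be Euclidean.

Our contributions are the following.
\begin{enumerate}
\item We prove that the least divergence compatible with a small Jensen gap equals the shattering dimension of the flat losses, up to constants and a factor $\ln m$ in the flatness level (Theorem~\ref{thm:main}). Some dependence on $m$ is necessary (Proposition~\ref{prop:dim}).
\item We deduce that derandomized PAC-Bayes bounds recover every valid rate of the usual square-root form, and that this rate also holds for online learning (Theorem~\ref{thm:rates}). Private learnability follows as well (Corollary~\ref{cor:private}).
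\item We determine the optimal rate on Euclidean balls for rotation-invariant flatness measures (Theorem~\ref{thm:invariant}). In particular, we find what the regularizer of \citet{lemire2026} guarantees on its own (Corollary~\ref{cor:jh}).
\end{enumerate}

\paragraph{Structure of the document.}
Section~\ref{sec:related} discusses earlier work. The general results come first, in Section~\ref{sec:main}, and are specialized in Section~\ref{sec:invariant}. Their proofs call on two calculus lemmas from Section~\ref{sec:calculus} and on the minimax construction of Section~\ref{sec:minimax}. Section~\ref{sec:dim} concerns the factor $\ln m$.

\section{Motivation and relation to existing results}
\label{sec:related}

Suppose that each parameter $w$ is assigned a posterior $Q_w$ with $\KL(Q_w\|P)\le k$, and that $|f(w)-\E_{Q_w}f|\le\epsilon$ for every loss $f$ under consideration. For losses in $[0,1]$, the PAC-Bayes inequality gives, with probability $1-\delta$ and for all $w$,
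\begin{equation}\label{eq:basic}
L_D(w)\le L_S(w)+2\epsilon+\sqrt{\frac{k+\ln(1/\delta)}{2n}}.
\end{equation}
Margin bounds \citep{neyshabur2018,biggs2022} and Hessian-based bounds \citep{ju2022} follow this pattern with particular posteriors. The rate--distortion bounds of \citet{sefidgaran2022} optimize over the perturbation, and \citet{clerico2025} obtain deterministic bounds from the randomness of the initialization. All of these results are sufficient conditions for generalization.

In general the converse is false. Thresholds are learnable but have no PAC-Bayes proof of learnability \citep{livni2020}. Convex Lipschitz problems are learnable at a dimension-free rate even though uniform convergence fails \citep{shalev2010,feldman2016}, and information-theoretic bounds fail for them too \citep{attias2024}. A class defined only by pointwise bounds on derivatives has a property that these classes lack: exponentially many of its members can be glued into one, provided that few are active at each point. We use this property to turn the absence of good posteriors into a hard learning problem.

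The conclusion is similar in spirit to the universality of mirror descent for convex problems \citep{srebro2011}. The minimax steps of our proof are modeled on the characterizations of pure private learning by probabilistic representations, one-way communication and fractional cliques \citep{beimel2019,feldmanxiao2015,alon2024}. In those works the resulting quantity can be arbitrarily larger than the VC dimension, whereas we show that smoothness closes this gap. Random selection of a family with low overlap goes back to \citet{erdos1962}. Our upper bounds use PAC-Bayesian chaining \citep{audibert2007}.

The two extreme cases of Theorem~\ref{thm:invariant} have precedents. Upper bounds involving the Hessian trace appear in \citet{ju2022}, and \citet{feldman2016} shows that operator-norm smoothness does not prevent a linear dependence on the dimension. Our lower bound starts from nearly orthogonal directions, as his does. Finally, \citet{dinh2017} and \citet{wen2023} show that curvature at a single point is neither necessary nor sufficient for generalization. We study the stronger assumption that curvature is bounded on a whole region.

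\section{Optimal generalization bounds for smooth losses from the PAC-Bayes framework}
\label{sec:main}

Throughout, $m\ge2$, the set $U\subseteq\R^m$ is open and convex, and $\Theta\subseteq U$ is nonempty and bounded. The predictors of interest lie in $\Theta$, and flatness is assumed on $U$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{de}
A \emph{flatness measure} is a norm $N$ on symmetric $m\times m$ matrices such that $|g|:=N(gg^\top)^{1/2}$ is a norm on $\R^m$. We write $|\cdot|_*$ for the dual of this norm. For $\beta>0$, let
\[
\cF(\beta):=\big\{f\in C^2(U):\ |\nabla f(u)|^2\le\beta\ \text{ and }\ N(\nabla^2f(u))\le\beta\ \text{ for all }u\in U\big\},
\]
and let $\cL(\beta)$ consist of the members of $\cF(\beta)$ with values in $[0,1]$.
\end{de}

Examples include all Schatten norms, all entrywise $\ell_p$ norms, and $\sup_{\|u\|\le1}|u^\top Au|$ for any norm $\|\cdot\|$. The two constraints match the two terms of the chain rule $\nabla^2(L\circ h)=L''\nabla h\nabla h^\top+L'\nabla^2h$. We will use two immediate facts. Every $f\in\cF(\beta)$ is $\sqrt\beta$-Lipschitz for $|\cdot|_*$, and $\pm tf\in\cF(t^2\beta)$ for $t\ge1$.

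We identify an example with its loss function. A learning problem is then a distribution $D$ on $\cL(\beta)$, a sample is $S=(f_1,\dots,f_n)\sim D^n$, and $L_D=\E_{f\sim D}f$, $L_S=\frac1n\sum_if_i$. The minimax excess risk and the worst-case generalization gap are
\[
\cE_n(\beta):=\inf_{\mathcal A}\sup_D\Big[\E L_D(\mathcal A(S))-\inf_{w\in\Theta}L_D(w)\Big],
\qquad
\cG_n(\beta):=\sup_D\E\sup_{w\in\Theta}\big[L_D(w)-L_S(w)\big],
\]
where $\mathcal A$ ranges over all randomized algorithms with output in $U$. Let $\cR_n(\beta)$ be the minimax expected regret per round over $n$ rounds, when a learner plays distributions on $\Theta$ and an adversary answers with losses in $\cL(\beta)$.

The next definition formalizes a proof by derandomization.

\begin{de}\label{def:cert}
A \emph{certificate of level $\beta$ and cost $k$} consists of a prior $P$ and posteriors $(Q_w)_{w\in\Theta}$ on $U$ such that, for all $w\in\Theta$ and all $f\in\cF(\beta)$,
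\[
\KL(Q_w\|P)\le k
\qquad\text{and}\qquad
\E_{v\sim Q_w}e^{f(v)-f(w)}\le e^3 .
\]
We denote by $\kappa(\beta)$ the infimum of the costs of certificates of level $\beta$. It is nondecreasing in $\beta$.
\end{de}

A certificate depends neither on the sample nor on $D$. If its level is $t^2\beta$ with $t\ge1$, we may apply the definition to $\pm tf$. Jensen's inequality and $x^2\le2\cosh x$ then give, for every $f\in\cF(\beta)$,
\begin{equation}\label{eq:jensen}
\big|f(w)-\E_{Q_w}f\big|\le\frac3t,
\qquad
\E_{v\sim Q_w}\big(f(v)-f(w)\big)^2\le\frac{2e^3}{t^2}.
\end{equation}
In particular, (\ref{eq:basic}) holds with $\epsilon=3/t$.

\begin{rem}
Applied to linear functions, (\ref{eq:jensen}) shows that the mean $\overline w$ of $Q_w$ satisfies $|\overline w-w|_*\le3/(t\sqrt\beta)$. Hence the Jensen gap $f(\overline w)-\E_{Q_w}f$ of \citet{lemire2026} is at most $6/t$ in absolute value. We use the same name for $f(w)-\E_{Q_w}f$.
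\end{rem}

\begin{de}
The \emph{shattering dimension} $d(\beta)$ is the supremum of the integers $r\ge0$ for which there are $f_1,\dots,f_r\in\cL(\beta)$ and points $w_y\in\Theta$, indexed by $y\in\{0,1\}^r$, with $f_i(w_y)=y_i$ for all $i$ and $y$.
\end{de}

\begin{thm}[Completeness]\label{thm:main}
There is an absolute constant $C_1\ge2$ such that, for all $U$, $\Theta$, $N$ and $\beta$,
\[
\frac18\,d\Big(\frac{\beta}{144}\Big)\;\le\;\kappa(\beta)\;\le\;2\,d(C_1\beta\ln m)+3 .
\]
The upper bound is achieved by a certificate whose prior has finite support.
\end{thm}

\Proof
The upper bound is the combination of Propositions~\ref{prop:posterior} and~\ref{prop:shatter} in Section~\ref{sec:minimax}.

For the lower bound, take a certificate of level $\beta$ and cost $k$, and shattered losses $f_1,\dots,f_r\in\cL(\beta/144)$. Let $Z_y(v):=\frac12\sum_i(2y_i-1)(2f_i(v)-1)$. By (\ref{eq:jensen}) with $t=12$, the mean of $Z_y$ under $Q_{w_y}$ is at least $r/4$. The change of measure inequality
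\begin{equation}\label{eq:dv}
\E_QZ\le\KL(Q\|P)+\ln\E_Pe^Z
\end{equation}
gives $r/4\le k+\ln\E_Pe^{Z_y}$. For uniform $y$ and every $v$, we have $\E_ye^{Z_y(v)}\le e^{r/8}$. Averaging over $y$ and using the concavity of the logarithm yields $r/4\le k+r/8$.
\Endproof

We now translate the theorem into learning rates. On one side, shattering is an obstacle for every algorithm, by the standard argument of Assouad.

\begin{lem}\label{lem:assouad}
For all $n$ and $\beta$, we have $\cE_n(\beta)\ge\frac1{16}\min\{1,\sqrt{d(\beta)/n}\}$.
\end{lem}

\Proof
Constant losses show that $\cE_n(\beta)\ge0$. Let $f_1,\dots,f_r$ be shattered, with $r\ge1$, and put $\gamma:=\frac14\min\{1,\sqrt{r/n}\}$. For $y\in\{0,1\}^r$, define $D_y$ as follows. Draw $i$ uniformly, draw a bit $b$ that equals $y_i$ with probability $(1+\gamma)/2$, and return the loss $|f_i-b|$, which is $f_i$ or $1-f_i$. The excess risk of any $v\in U$ is $\frac\gamma r\sum_i|f_i(v)-y_i|$.

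If $y$ and $y'$ differ in one coordinate, then $\KL(D_y^n\|D_{y'}^n)\le3n\gamma^2/r\le3/16$, so their total variation distance is at most $1/2$. For uniform $y$, every algorithm therefore has $\E|f_i(\mathcal A(S))-y_i|\ge1/4$ for each $i$. Its average excess risk is at least $\gamma/4$.
\Endproof

On the other side, certificates give upper bounds. Following \citet{lemire2026}, we improve on (\ref{eq:basic}) by paying only for the generalization gap of the Jensen gap. We control this gap with a finer certificate and iterate. The resulting derandomized PAC-Bayes bound is
\[
\cB_n(\beta):=\frac1{\sqrt n}+\inf_{J\ge0}\Bigg\{2^{-J}+\sum_{j=1}^J2^{-j}\sqrt{\frac{\kappa(4^j\beta)}{n}}\Bigg\}.
\]

\begin{prop}\label{prop:chain}
Let $f_1,\dots,f_n$ be random elements of $\cL(\beta)$, not necessarily independent, and let $\bar f_i:=\E[f_i\mid f_1,\dots,f_{i-1}]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
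\[
\sup_{w\in\Theta}\frac1n\sum_{i=1}^n\big(\bar f_i(w)-f_i(w)\big)\le C\,\cB_n(\beta)+C\sqrt{\frac{\ln(1/\delta)}{n}} .
\]
\end{prop}

\Proof
Fix $J$ that attains the infimum within $1/\sqrt n$. The case $J=0$ is trivial. For $1\le j\le J$, let $(P_j,Q_{j,w})$ be a certificate of level $4^j\beta$ and cost $k_j:=\kappa(4^j\beta)+1$.

For $j\ge2$, put $\Delta_jf(v,v'):=f(v)-f(v')$, with posterior $\mathbf Q_{j,w}:=Q_{j,w}\otimes Q_{j-1,w}$ and prior $\mathbf P_j:=P_j\otimes P_{j-1}$. For $j=1$, put $\Delta_1f:=f$, $\mathbf Q_{1,w}:=Q_{1,w}$ and $\mathbf P_1:=P_1$. Then $\KL(\mathbf Q_{j,w}\|\mathbf P_j)\le2k_j$. By (\ref{eq:jensen}), every $f\in\cL(\beta)$ satisfies
\begin{equation}\label{eq:telescope}
\Big|f(w)-\sum_{j=1}^J\E_{\mathbf Q_{j,w}}\Delta_jf\Big|\le3\cdot2^{-J},
\qquad
\E_{\mathbf Q_{j,w}}(\Delta_jf)^2\le C4^{-j}.
\end{equation}

Fix $j$, let $X_i:=\Delta_j\bar f_i-\Delta_jf_i$, and write $\E_{i-1}$ for expectation given $f_1,\dots,f_{i-1}$. At each fixed argument, $\E_{i-1}X_i=0$. As in \citet{bercu2008}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, implies for $\theta>0$ that
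\[
\E\exp\Big(\sum_i\Big[\theta X_i-\frac{\theta^2}2\big(X_i^2+\E_{i-1}X_i^2\big)\Big]\Big)\le1 .
\]
Integrate over $\mathbf P_j$, and apply Markov's inequality and then (\ref{eq:dv}). By (\ref{eq:telescope}) and Jensen's inequality, the posterior means of $X_i^2$ and $\E_{i-1}X_i^2$ are at most $C4^{-j}$. Hence, with probability at least $1-2^{-j}\delta$, for all $w$,
\[
\frac1n\sum_i\E_{\mathbf Q_{j,w}}X_i\le\frac{2k_j+\ln(2^j/\delta)}{\theta n}+C\theta4^{-j}.
\]
The best $\theta$ is deterministic and makes the right side at most $C2^{-j}\sqrt{(k_j+\ln(2^j/\delta))/n}$. Summing over $j$ and using the first part of (\ref{eq:telescope}) completes the proof.
\Endproof

\begin{thm}[Derandomization recovers the optimal rates]\label{thm:rates}
For all $U$, $\Theta$, $N$, $\beta$ and $n$, both $\cG_n(\beta)$ and $\cR_n(\beta)$ lie between $\cE_n(\beta)$ and $C\,\cB_n(\beta)$. Conversely, the following hold.
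\begin{enumerate}
\item[(i)] Without further assumptions,
\[
\cB_n(\beta)\le C\sqrt{\cE_n(\beta)\ln m}+\frac C{\sqrt n}.
\]
\item[(ii)] If $\cE_n(\beta)\le\sqrt{A\beta/n}$ for all $\beta$ and $n$, then $\kappa(\beta)\le CA\beta\ln m+3$ and
\[
\cB_n(\beta)\le C\ln(2n)\sqrt{\frac{A\beta\ln m}{n}}+\frac C{\sqrt n}.
\]
\end{enumerate}
\end{thm}

\Proof
Approximate empirical risk minimization gives $\cE_n\le\cG_n$, and online-to-batch conversion gives $\cE_n\le\cR_n$. Integrating the tail bound of Proposition~\ref{prop:chain} gives $\cG_n\le C\cB_n$.

For the regret, the losses are uniformly Lipschitz, so we may replace $\Theta$ by a finite net at an arbitrarily small cost. For finitely many actions, the minimax regret equals
\[
\sup\ \E\Big[\sum_i\min_w\bar f_i(w)-\min_w\sum_if_i(w)\Big],
\]
where the supremum is over joint laws of $f_1,\dots,f_n$ \citep{abernethy2009}. The expression in brackets is at most $\max_w\sum_i(\bar f_i(w)-f_i(w))$. Proposition~\ref{prop:chain} thus gives $\cR_n\le C\cB_n$.

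(i) Let $\lambda:=C_1\ln m\ge1$ and $\epsilon:=\lambda\,\cE_n(\beta)$. If $\epsilon\ge1/16$, take $J=0$. Otherwise consider any $J$ with $4^J\epsilon<1/16$. Dividing the losses by $t$ shows that $\cE_n(t\beta)\le t\,\cE_n(\beta)$ for $t\ge1$. For $j\le J$, Lemma~\ref{lem:assouad} therefore gives $\sqrt{d(4^j\lambda\beta)/n}\le16\cdot4^j\epsilon$. By Theorem~\ref{thm:main},
\[
\cB_n(\beta)\le2^{-J}+C2^J\epsilon+C/\sqrt n .
\]
Take the largest admissible $J$, or let $J\to\infty$ if $\epsilon=0$.

(ii) Lemma~\ref{lem:assouad} shows that every positive integer $n\le d(\beta)$ satisfies $1/16\le\sqrt{A\beta/n}$. Thus $d(\beta)\le256A\beta$ for all $\beta$. Apply Theorem~\ref{thm:main} and take $J=\lceil\log_2n\rceil$.
\Endproof

The hypothesis of (ii) may have been established by any method and for any algorithm. Whatever that method was, a derandomized PAC-Bayes bound gives the same rate up to logarithms, for all predictors in $\Theta$ at once. The prior also yields a private learner.

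\begin{coro}[Private learning]\label{cor:private}
For $\alpha,\varepsilon\in(0,1]$, there is an $\varepsilon$-differentially private algorithm with output in $U$ whose expected excess risk is at most $\alpha$ for every distribution on $\cL(\beta)$, provided that
\[
n\ge C\,\frac{d(C\beta\ln m/\alpha^2)+1}{\alpha\min\{\alpha,\varepsilon\}} .
\]
\end{coro}

\Proof
Take the certificate of level $36\beta/\alpha^2$ from Theorem~\ref{thm:main}, and call its cost $k$. Let $\theta:=\min\{\alpha,\varepsilon/2\}$ and output a draw from $\widehat Q\propto e^{-\theta nL_S}P$. This is the exponential mechanism, which is $2\theta$-private \citep{mcsherry2007}. By (\ref{eq:dv}) and Hoeffding's lemma, its expected risk is at most
\[
\E\Big[\E_{\widehat Q}L_S+\frac{\KL(\widehat Q\|P)}{\theta n}\Big]+\frac\theta8 .
\]
Since $\widehat Q$ minimizes the expression in brackets, we may replace it by any $Q_w$. By (\ref{eq:jensen}), the risk is at most $L_D(w)+\alpha/2+k/(\theta n)+\theta/8\le L_D(w)+\alpha$.
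\Endproof

\section{Specialization of the results to rotation-invariant flatness measures}
\label{sec:invariant}

In this section, $U=\R^m$ and $\Theta$ is the Euclidean ball of radius $R$ about the origin. We assume that $N(OAO^\top)=N(A)$ for all orthogonal $O$, and we normalize $N$ so that $|g|=\|g\|_2$. Write $\nu:=N(I)$. The triangle inequality gives $\nu\le m$, and we assume $\nu\ge1$. For the Schatten $p$-norm, $\nu=m^{1/p}$.

\begin{thm}\label{thm:invariant}
There is an absolute constant $C_2$ such that, if $\beta R^2\ge C_2\ln(2\nu)$, then for all $n$,
\[
c\min\Bigg\{1,\sqrt{\frac mn\ln\Big(1+\frac{\beta R^2}\nu\Big)}\Bigg\}
\le\cE_n(\beta)\le\cG_n(\beta)\le
2\sqrt{\frac mn\ln\Big(1+\frac{\beta R^2}\nu\Big)} .
\]
The upper bound holds for all $\beta$ and $R$, and uses only isotropic Gaussian posteriors.
\end{thm}

\Proof
Write $x:=\beta R^2/\nu$.

\emph{Upper bound.} Averaging $OAO^\top$ over $O$ gives $(\tr A/m)I$, so
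\begin{equation}\label{eq:trace}
|\tr A|\le\frac m\nu\,N(A),
\end{equation}
with equality at $A=I$. The Laplacian of any $f\in\cL(\beta)$ is therefore bounded by $b:=\beta m/\nu$. Let $T_tf(w)$ be the mean of $f$ under $\mathcal N(w,tI)$. The heat equation bounds the Jensen gap by $|f-T_tf|\le bt/2$. With $t_j:=4^{-j}/b$, we obtain the uniformly convergent expansion
\[
f-\tfrac12=T_{t_0}\big(f-\tfrac12\big)+\sum_{j\ge1}T_{t_j}\big(f-T_{3t_j}f\big).
\]
The $j$-th term is the Gibbs average of a function bounded by $B_j$, where $B_0=\frac12$ and $B_j=\frac324^{-j}$ for $j\ge1$. For $w\in\Theta$, the divergence of $\mathcal N(w,t_jI)$ from the prior $\mathcal N(0,(t_j+R^2/m)I)$ is at most
\[
k_j:=\frac m2\ln(1+4^jx)\le4^j\,\frac m2\ln(1+x).
\]
By (\ref{eq:dv}) and Hoeffding's lemma, the expected supremum of the generalization gap of the $j$-th term is at most $B_j\sqrt{2k_j/n}$. The claim follows because $\sum_j2^jB_j=2$.

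\emph{Lower bound.} By Lemma~\ref{lem:assouad}, it suffices to prove $d(\beta)\ge cm\ln(1+x)$. Note that $d(\beta)\ge r$ whenever every $\{0,1\}$-valued function on some set of $2^r$ points of $\Theta$ extends to a member of $\cL(\beta)$.

Let $\psi$ be the step function fixed in Section~\ref{sec:calculus}, and put $\chi_\rho(v):=1-\psi(\|v\|_2^2/(2\rho^2))$. This function equals $1$ for $\|v\|_2\le\rho$ and $0$ for $\|v\|_2\ge\sqrt2\rho$. Its Hessian is $-\psi'I/\rho^2-\psi''vv^\top/\rho^4$, so $\chi_\rho\in\cL(C_3\nu/\rho^2)$ for an absolute constant $C_3\ge1$. Let $x_0:=(16C_3)^2$.

Suppose first that $x\ge x_0$, and take $\rho^2=C_3\nu/\beta$. The ball $\Theta$ contains a $4\rho$-separated set of size at least $(R/4\rho)^m\ge x^{m/4}$. The translates of $\chi_\rho$ centered at these points have disjoint supports, so the sum of any subfamily lies in $\cL(\beta)$. Thus $d(\beta)\ge\lfloor\frac m4\log_2x\rfloor$, as required.

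Suppose now that $x<x_0$. Take $\rho^2=x_0\nu/\beta$, so that $\rho\ge R$ and $\chi_\rho\in\cL(\beta/6)$. Put
\[
s:=\lceil64\rho^2/R^2\rceil\le65x_0/x,\qquad r:=\lfloor m/(4s)\rfloor,\qquad M:=2^r .
\]
For $C_2$ large, $64\le s\le\nu/4\le m/4$. Hence $m\ge256$ and $r\ge m/(8s)\ge cmx$.

Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Each coordinate $Y_i$ of a sum $Y$ of $s$ of these vectors is sub-Gaussian with variance proxy $s/m$, so $\E e^{mY_i^2/(4s)}\le\sqrt2$. It follows that $\mathbb P(\|Y\|_2^2>4s)\le e^{-m/2}$. Moreover, $\mathbb P(\langle u_a,u_{a'}\rangle>\frac12)\le e^{-m/8}$ for $a\ne a'$. Since $M^se^{-m/2}+M^2e^{-m/8}<1$, we can fix vectors for which none of these events occurs.

Let $g_a(v):=2(1-\langle u_a,v\rangle/R)$, which belongs to $\cF(4/R^2)$. Then $g_a(Ru_a)=0$, and $g_a(Ru_{a'})\ge1$ for $a'\ne a$. At a point with $\|v\|_2\le2\rho$, fewer than $s$ of the $g_a$ are below $1$. Otherwise some sum $Y$ of $s$ vectors would satisfy $sR/2<\langle Y,v\rangle\le4\rho\sqrt s$, contrary to the choice of $s$.

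For each $A\subseteq\{1,\dots,M\}$, Lemma~\ref{lem:glue} now gives a $C^2$ function $f_A$ with values in $[0,1]$ and $f_A(Ru_a)=\mathbf 1\{a\in A\}$. On the ball of radius $2\rho$, both $|\nabla f_A|^2$ and $N(\nabla^2f_A)$ are at most $C(3+\ln s)/R^2$, which is at most $\beta/6$ for $C_2$ large. Polarization gives $N(gh^\top+hg^\top)\le(|g|+|h|)^2$, so the product rule shows that $\chi_\rho f_A\in\cL(\beta)$. This product agrees with $f_A$ on $\Theta$. Therefore $d(\beta)\ge r\ge cmx$.
\Endproof

\begin{coro}\label{cor:schatten}
For the Schatten $p$-norm and $C_2\ln(2m)\le\beta R^2\le m^{1/p}$, both $\cE_n(\beta)$ and $\cG_n(\beta)$ are within absolute constants of
\[
\min\Big\{1,\ R\sqrt{\beta\,m^{1-1/p}/n}\Big\}.
\]
For any $N$ as in this section, the smallest $K$ such that $\cG_n(\beta)\le R\sqrt{K\beta/n}$ for all $R$, $\beta$ and $n$ is within absolute constants of $\sup_{A\ne0}|\tr A|/N(A)$.
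\end{coro}

\Proof
The first claim follows from $x/2\le\ln(1+x)\le x$ on $[0,1]$. By (\ref{eq:trace}), the supremum in the second claim is $m/\nu$. The upper bound of Theorem~\ref{thm:invariant} gives $K\le4m/\nu$. The lower bound, with $\beta R^2=\max\{\nu,C_2\ln(2\nu)\}\le C\nu$ and $n$ large, gives $K\ge cm/\nu$.
\Endproof

We now consider the regularizer of \citet{lemire2026}. For a scalar score $h_w(x)$, a single input $x$ and a loss with unit constants, it is
\[
\mathrm{JH}(w;x)=\sqrt{\|\nabla_wh_w(x)\|_2^4+\|\nabla_w^2h_w(x)\|_F^2}.
\]

\begin{coro}[Jacobian--Hessian flatness]\label{cor:jh}
Let $2C_2\ln(2m)\le\beta R^2\le\sqrt m$. Consider all $C^2$ score maps with $\mathrm{JH}(w;x)\le\beta$ for every $w\in\R^m$ and every $x$, all $C^2$ losses $L(\cdot,y):\R\to[0,1]$ with $|L'|,|L''|\le1$, and all data distributions. The supremum of $\E\sup_{\|w\|_2\le R}[L_D(h_w)-L_S(h_w)]$ over these choices is within absolute constants of
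\[
\min\Big\{1,\ m^{1/4}R\sqrt{\beta/n}\Big\}.
\]
\end{coro}

\Proof
Let $N$ be the Frobenius norm. By the chain rule, $w\mapsto L(h_w(x),y)$ lies in $\cL(2\beta)$, so the supremum is at most $\cG_n(2\beta)$. Conversely, every $f\in\cL(\beta/2)$ is an admissible score. Composing it with an admissible loss that is affine with slope $1/4$ on $[0,1]$ shows that the supremum is at least $\frac14\cG_n(\beta/2)$. Apply Theorem~\ref{thm:invariant} with $\nu=\sqrt m$.
\Endproof

\begin{rem}
A global bound on $\mathrm{JH}$ thus lowers the sample complexity from order $m$ to order $\beta R^2\sqrt m$, and no further. This is consistent with the theorems of \citet{lemire2026}. Those also assume a separate bound on the Jensen gap and matrices that dominate the derivatives at all parameters simultaneously, and the regularizer is presented there as a proxy.
\end{rem}

\section{Flatness of combinations of smooth functions}
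\label{sec:calculus}

We return to general $U$, $\Theta$ and $N$. The first lemma merges any number of constraints on a posterior into a single flat function.

\begin{lem}\label{lem:softmax}
Let $f_1,\dots,f_l\in\cF(\beta)$, let $\pi$ be a probability vector, and let $g:=\ln\sum_i\pi_ie^{f_i}$. Then $|\nabla g|\le\sqrt\beta$ and $g\in\cF(3\beta)$.
\end{lem}

\Proof
At each point, the weights $p_i:=\pi_ie^{f_i-g}$ sum to $1$, and
\[
\nabla g=\sum_ip_i\nabla f_i,
\qquad
\nabla^2g=\sum_ip_i\big(\nabla^2f_i+\nabla f_i\nabla f_i^\top\big)-\nabla g\nabla g^\top .
\]
Both claims follow from the triangle inequality.
\Endproof

The second lemma glues functions together. Its cost depends on how many of them are active at one point, and not on their total number. Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

\begin{lem}[Gluing]\label{lem:glue}
Let $(g_a)_{a\in A}$ be a finite family in $\cF(\beta)$ and let $s\ge1$. There is a $C^2$ function $f_A:U\to[0,1]$ with the following properties.
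\begin{enumerate}
\item[(i)] $f_A(u)=1$ if $g_a(u)\le0$ for some $a\in A$, and $f_A(u)=0$ if $g_a(u)\ge1$ for all $a\in A$.
\item[(ii)] If $g_a(u)<1$ for at most $s$ indices $a$, then $|\nabla f_A(u)|^2$ and $N(\nabla^2f_A(u))$ are at most $C(3+\ln s)\beta$.
\end{enumerate}
\end{lem}

\Proof
Let $q:=3+\ln s$ and define
\[
F:=\Big(\sum_{a\in A}(1-g_a)_+^q\Big)^{1/q},\qquad f_A:=\psi(F).
\]
Property (i) is immediate. Since $q>2$, the function $F^q$ is $C^2$. Since $\psi$ vanishes near $0$, so is $f_A$.

The derivatives of $f_A$ vanish unless $\frac12\le F\le1$. At such a point, put $y_a:=(1-g_a)_+/F$, so that $\sum_ay_a^q=1$. Differentiating gives
\[
\nabla F=-\sum_ay_a^{q-1}\nabla g_a,
\qquad
\nabla^2F=-\sum_ay_a^{q-1}\nabla^2g_a+\frac{q-1}F\Big(\sum_ay_a^{q-2}\nabla g_a\nabla g_a^\top-\nabla F\nabla F^\top\Big).
\]
If at most $s$ of the $y_a$ are nonzero, H\"older's inequality gives $\sum_ay_a^{q-j}\le s^{j/q}\le e^j$ for $j=1,2$. Hence $|\nabla F|\le e\sqrt\beta$ and $N(\nabla^2F)\le(e+4e^2q)\beta$. Property (ii) follows from $\nabla f_A=\psi'(F)\nabla F$ and $\nabla^2f_A=\psi'(F)\nabla^2F+\psi''(F)\nabla F\nabla F^\top$.
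\Endproof

\section{Construction of the prior and the posteriors from a minimax argument}
\label{sec:minimax}

This section proves the upper bound of Theorem~\ref{thm:main}. We set up a game in which one player tries to hit the sublevel sets of flat functions. A good strategy for that player will be the prior. A good strategy for the opponent will produce shattered losses. Fix $\beta$, and measure all distances with $|\cdot|_*$.

\begin{de}
A \emph{well} is a pair $(w,g)$ with $w\in\Theta$ and $g\in\cF(3\beta)$ such that $g(w)=0$, $|\nabla g|\le\sqrt\beta$ on $U$, and every $u\in U$ with $g(u)\le2$ satisfies $|u-w|_*\le4m/\sqrt\beta$.
\end{de}

For $w\in\Theta$, let $\Phi_w$ be the set of finite convex combinations of the functions $e^{f-f(w)}$ with $f\in\cF(\beta)$.

\begin{lem}\label{lem:well}
For every $w\in\Theta$ and $\phi\in\Phi_w$, there is a well $(w,g)$ such that $\phi\le e^3$ on $\{g\le2\}$.
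\end{lem}

\Proof
By Auerbach's lemma, there are $z_1,\dots,z_m$ with $|z_i|=1$ and $|u|_*\le\sum_i|\langle z_i,u\rangle|$ for all $u$. The function
\[
\phi_0(u):=\frac1m\sum_{i=1}^m\cosh\big(\sqrt\beta\,\langle z_i,u-w\rangle\big)
\]
belongs to $\Phi_w$. By convexity, $\phi_0(u)\ge\frac12\exp(\sqrt\beta\,|u-w|_*/m)$.

Let $g:=\ln((\phi+\phi_0)/2)$. Then $g(w)=0$, and Lemma~\ref{lem:softmax} gives the required bounds on the derivatives of $g$. If $g(u)\le2$, then $\phi(u)\le2e^2\le e^3$ and $\phi_0(u)\le2e^2$. The last inequality implies $\sqrt\beta\,|u-w|_*\le m(2+\ln4)\le4m$.
\Endproof

Let $U_0$ be the set of points of $U$ within distance $4m/\sqrt\beta$ of $\Theta$. Let $V$ be a maximal subset of $U_0$ with pairwise distances greater than $1/\sqrt\beta$. It is finite, and each $u\in U_0$ has a point $v(u)\in V$ within distance $1/\sqrt\beta$. The \emph{footprint} of a well is
\[
B(w,g):=\{v\in V:\ g(v)\le2\}.
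\]
A comparison of volumes and the Lipschitz property of $g$ give, respectively,
\begin{equation}\label{eq:footprint}
\#B(w,g)\le(9m)^m,
\qquad\qquad
g(u)<1\ \Longrightarrow\ u\in U_0\ \text{ and }\ v(u)\in B(w,g).
\end{equation}

There are finitely many distinct footprints, and each is nonempty because it contains $v(w)$. Consider the finite game in which one player picks $v\in V$, the other picks a footprint $B$, and the payoff is $\mathbf 1\{v\in B\}$. Let $p>0$ be its value. By the minimax theorem, there are a distribution $P$ on $V$ and a finitely supported distribution $\mu$ on wells such that
\begin{align}
P\big(B(w,g)\big)&\ge p\qquad\text{for every well }(w,g),\label{eq:primal}\\
\mu\big\{(w,g):\ v\in B(w,g)\big\}&\le p\qquad\text{for every }v\in V.\label{eq:dual}
\end{align}

\begin{prop}\label{prop:posterior}
There is a certificate of level $\beta$ and cost $\ln(1/p)$ with prior $P$.
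\end{prop}

\Proof
Fix $w\in\Theta$. Let $\mathcal Q$ be the compact convex set of distributions $Q$ on $V$ with $Q\le P/p$. Every such $Q$ has $\KL(Q\|P)\le\ln(1/p)$.

Given $\phi\in\Phi_w$, take the well of Lemma~\ref{lem:well} and condition $P$ on its footprint. By (\ref{eq:primal}), the resulting distribution $Q$ lies in $\mathcal Q$, and it satisfies $\E_Q\phi\le e^3$. The map $(Q,\phi)\mapsto\E_Q\phi$ is bilinear and $\Phi_w$ is convex, so a second use of the minimax theorem gives
\[
\min_{Q\in\mathcal Q}\sup_{\phi\in\Phi_w}\E_Q\phi=\sup_{\phi\in\Phi_w}\min_{Q\in\mathcal Q}\E_Q\phi\le e^3 .
\]
Let $Q_w$ attain the minimum on the left.
\Endproof

\begin{prop}\label{prop:shatter}
There is an absolute constant $C_1\ge2$ such that $\ln(1/p)\le2\,d(C_1\beta\ln m)+3$.
\end{prop}

\Proof
Let $r$ be the largest integer with $4^{r+1}p\le1$. Then $\ln(1/p)<(r+2)\ln4$, so it suffices to show that $d(C_1\beta\ln m)\ge r$. We may assume $r\ge1$.

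Put $M:=2^r$ and $s:=2m^2$, and note that $M^2p\le1/4$. Draw independent wells $(w_y,g_y)$ from $\mu$, indexed by $y\in\{0,1\}^r$, and call their footprints $B_y$. We claim that with positive probability both of the following hold:
\begin{enumerate}
\item[(a)] $g_{y'}(w_y)\ge1$ whenever $y\ne y'$;
\item[(b)] at every $u\in U$, at most $s$ indices $y$ satisfy $g_y(u)<1$.
\end{enumerate}

If $g_{y'}(w_y)<1$, then $v(w_y)\in B_{y'}$ by (\ref{eq:footprint}). Given the well $y$, this has probability at most $p$ by (\ref{eq:dual}). Thus (a) fails with probability at most $M^2p\le1/4$.

If (b) fails at $u$, then $v(u)$ belongs to some footprint $B_y$ and to $s$ other footprints. Given the well $y$, a fixed point of $B_y$ belongs to $s$ other footprints with probability at most $(Mp)^s\le(4M)^{-s}$. A union bound over $y$ and over the points of $B_y$ shows that (b) fails with probability at most
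\[
M(9m)^m(4M)^{-s}\le\big(9m/16^m\big)^m\le1/4 .
\]
This proves the claim.

Fix wells that satisfy (a) and (b). For $1\le i\le r$, apply Lemma~\ref{lem:glue} to the family $\{g_y:y_i=1\}\subseteq\cF(3\beta)$, and call the resulting function $f_i$. By (b), $f_i\in\cL(C_1\beta\ln m)$ for an absolute constant $C_1$. If $y_i=1$, then $f_i(w_y)=1$ because $g_y(w_y)=0$. If $y_i=0$, then $f_i(w_y)=0$ by (a). Hence $f_1,\dots,f_r$ are shattered.
\Endproof

\begin{rem}[Flatness measures that vary with the parameter]
Theorem~\ref{thm:main} extends to a flatness measure $N_u$ that depends on the point $u$, provided that $N/K\le N_u\le KN$ for a fixed flatness measure $N$. The lemmas of Section~\ref{sec:calculus} are pointwise and do not change. In this section, use $\sqrt{\beta/K}$ in the definition of $\phi_0$, wells of radius $4m\sqrt{K/\beta}$, and a net of mesh $1/\sqrt{K\beta}$. Footprints then have at most $(9mK)^m$ points, so $s$ can be taken of order $m\ln(mK)$. The factor $\ln m$ becomes $\ln m+\ln\ln(eK)$.
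\end{rem}

\section{Dependence on the dimension}
\label{sec:dim}

The factor $C_1\ln m$ in Theorem~\ref{thm:main} cannot be replaced by a constant, even if the right side is allowed to be an arbitrary function of $d$. We use the following consequence of a theorem of \citet{hajek1998}: a real function on the Banach space $c_0$ with a Lipschitz Fr\'echet derivative maps weakly Cauchy sequences to convergent sequences.

\begin{prop}\label{prop:dim}
Let $U=\R^m$ and $N(A)=\sum_{i,j}|A_{ij}|$. Let $\Theta=\{\sigma_0,\dots,\sigma_m\}$, where $\sigma_t$ is the sum of the first $t$ standard basis vectors. For every $\beta$, the dimension $d(\beta)$ is bounded independently of $m$. However, $\kappa(\beta_0)\ge\frac18\lfloor\log_2m\rfloor$ for an absolute constant $\beta_0$.
\end{prop}

\Proof
Here $|\cdot|$ is the $\ell_1$ norm. Suppose that $r$ losses are shattered, and list the $2^r$ witnesses in increasing order of $t$. Consecutive patterns differ, so one of the losses changes its value at least $(2^r-1)/r$ times along the list. If $d(\beta)$ were unbounded in $m$, then for every $K$ there would be some $f\in\cL(\beta)$ that alternates between $0$ and $1$ at points $\sigma_{t_0},\dots,\sigma_{t_K}$ with $t_0<\dots<t_K$. Define on $c_0$
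\[
F_K(x):=f\Big(\sigma_{t_0}+\sum_{j=1}^Kx_j\big(\sigma_{t_j}-\sigma_{t_{j-1}}\big)\Big).
\]
The derivative $F_K':c_0\to\ell_1$ is bounded by $\sqrt\beta$ and is $\beta$-Lipschitz.

Along a free ultrafilter, let $F(x)$ be the limit of $F_K(x)$ and let $G(x)$ be the weak$^*$ limit of $F_K'(x)$. Then $G$ is $\beta$-Lipschitz, and
\[
|F(x+h)-F(x)-\langle G(x),h\rangle|\le\tfrac\beta2\|h\|_\infty^2,
\]
so $G$ is the Fr\'echet derivative of $F$. The sequence $(\sigma_j)_{j\ge0}$ is weakly Cauchy in $c_0$, yet $|F(\sigma_j)-F(\sigma_{j-1})|=1$ for all $j\ge1$. This contradicts H\'ajek's theorem.

For the second claim, let $r:=\lfloor\log_2m\rfloor$. For $y\in\{0,1\}^r$, let $w_y:=\sigma_t$, where $t$ has binary digits $y_1\cdots y_r$. Then $y_i$ is the coordinate of $w_y$ whose index $j$ has binary digits $y_1\cdots y_{i-1}10\cdots0$. The losses $v\mapsto\psi(v_j)$ lie in $\cL(\beta_0/144)$ for an absolute constant $\beta_0$. We are therefore in the situation of the lower bound in Theorem~\ref{thm:main}, except that $f_i$ depends on $y_1,\dots,y_{i-1}$. The inequality $\E_ye^{Z_y(v)}\le e^{r/8}$ still holds, by conditioning on one digit at a time. The same proof gives $\kappa(\beta_0)\ge r/8$.
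\Endproof

\section{Conclusion}

For loss classes defined by bounds on the gradient and the Hessian, a PAC-Bayes bound with a small Jensen gap is necessary as well as sufficient for learnability, up to a logarithmic change in the flatness level. Assessing a flatness measure therefore amounts to finding how much noise it tolerates. For rotation-invariant measures on a ball, the answer depends only on $N(I)$, and Gaussian noise is optimal.

These results concern the worst case over a smoothness class. A particular architecture or training algorithm may generalize better by exploiting other structure. We have not determined whether $\ln m$ is the right order in Theorem~\ref{thm:main}, only that some unbounded factor is needed. The general prior and posteriors also come from a minimax argument, and we do not know when they can be sampled efficiently.

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2009)]{abernethy2009}
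J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem[Alon et~al.(2024)]{alon2024}
N.~Alon, S.~Moran, H.~Schefler, and A.~Yehudayoff. A unified characterization of private learnability via graph theory. In \emph{COLT}, 2024.

\bibitem[Attias et~al.(2024)]{attias2024}
I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In \emph{ICML}, 2024.

\bibitem[Audibert and Bousquet(2007)]{audibert2007}
J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Beimel et~al.(2019)]{beimel2019}
A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{Journal of Machine Learning Research}, 20, 2019.

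\bibitem[Bercu and Touati(2008)]{bercu2008}
B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18, 2008.

\bibitem[Biggs and Guedj(2022)]{biggs2022}
F.~Biggs and B.~Guedj. On margins and derandomisation in PAC-Bayes. In \emph{AISTATS}, 2022.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.

\bibitem[Clerico et~al.(2025)]{clerico2025}
E.~Clerico, T.~Farghly, G.~Deligiannidis, B.~Guedj, and A.~Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. In \emph{ALT}, 2025.

\bibitem[Dinh et~al.(2017)]{dinh2017}
L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. In \emph{ICML}, 2017.

\bibitem[Erd\H{o}s and Rogers(1962)]{erdos1962}
P.~Erd\H{o}s and C.~A. Rogers. Covering space with convex bodies. \emph{Acta Arithmetica}, 7, 1962.

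\bibitem[Feldman(2016)]{feldman2016}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Feldman and Xiao(2015)]{feldmanxiao2015}
V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44, 2015.

\bibitem[H\'ajek(1998)]{hajek1998}
P.~H\'ajek. Smooth functions on $c_0$. \emph{Israel Journal of Mathematics}, 104, 1998.

\bibitem[Hochreiter and Schmidhuber(1997)]{hochreiter1997}
S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 9, 1997.

\bibitem[Ju et~al.(2022)]{ju2022}
H.~Ju, D.~Li, and H.~R. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. In \emph{ICML}, 2022.

\bibitem[Keskar et~al.(2017)]{keskar2017}
N.~S. Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy, and P.~T.~P. Tang. On large-batch training for deep learning: Generalization gap and sharp minima. In \emph{ICLR}, 2017.

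\bibitem[Lemire~Paquin et~al.(2026)]{lemire2026}
A.~Lemire~Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[Livni and Moran(2020)]{livni2020}
R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020.

\bibitem[McAllester(1999)]{mcallester1999}
D.~A. McAllester. PAC-Bayesian model averaging. In \emph{COLT}, 1999.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Neyshabur et~al.(2018)]{neyshabur2018}
B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In \emph{ICLR}, 2018.

\bibitem[Sefidgaran et~al.(2022)]{sefidgaran2022}
M.~Sefidgaran, A.~Gohari, G.~Richard, and U.~\c{S}im\c{s}ekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. In \emph{COLT}, 2022.

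\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Srebro et~al.(2011)]{srebro2011}
N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.

\bibitem[Wen et~al.(2023)]{wen2023}
K.~Wen, Z.~Li, and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. In \emph{NeurIPS}, 2023.

\end{thebibliography}
\end{document}
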